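# Sharp error thresholds in asynchronous sum-weight gossip protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many messages an asynchronous sum-weight gossip protocol needs before every node holds an accurate estimate. On the fully connected graph with $N$ nodes, we determine the largest error after $\tau N\log N$ messages, up to a factor $N^{o(1)}$, for every input and every $\tau$. The worst-case relative error has a sharp threshold at $\tau=5.327\ldots$, long after the diffusion time. The delay comes from the largest entries of the combined communication matrix, since its smallest entry is already at equilibrium for $\tau>2+1/\log 2$. We also obtain the almost sure convergence rate to leading order in $N$.

## I. Introduction

Sum-weight gossip, also called push-sum, lets a network compute an average with one-way messages [1], [2]. Node $i$ starts with a sum $x_i$ and a weight $1$, and its estimate is the ratio of the two. At each step, a sender $s$ transfers half of its sum and half of its weight to a receiver $r$. We consider the fully connected graph, where $(s,r)$ is drawn independently and uniformly among ordered pairs of distinct nodes.

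Let $P_{ij}(t)$ be the fraction of the initial mass of node $i$ held by node $j$ after $t$ messages. Picard, Fellus and Garnier [3] bound the relative error by a norm of the vector with entries
$$b_j(t)=\frac{\max_i P_{ij}(t)-\min_i P_{ij}(t)}{\min_i P_{ij}(t)} .$$
We write $B(t)$ for its maximum norm and $B_2(t)$ for its Euclidean norm. To control the denominator, they study the diffusion time, at which a given row of $\mathbf P(t)$ becomes positive. It is about $2N\log N$. In their simulation the error bound becomes informative much later, which they attribute to very small entries of $\mathbf P(t)$.

We ask when this bound becomes informative, and what delays it. For $t=\tau N\log N$ and large $N$, the answer is as follows.

- $B(t)$ tends to infinity for $\tau<\tau^*$ and to zero for $\tau>\tau^*$, where
$$\tau^*=\min_{p\ge2}\frac{p+1}{1-2^{1-p}}=5.327\ldots$$
The true worst-case relative error has the same threshold, so no better bound can remove the delay.
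- The denominator recovers earlier. For $\tau>2+1/\log2=3.442\ldots$, the variable $N^2\min_{ij}P_{ij}(t)$ converges in law to a standard exponential.

These results rest on matching upper and lower bounds for the error, valid for every input and every $\tau>0$ (Theorem 3).

Section II reviews earlier work. Section III gives a non-asymptotic upper bound, and Section IV the matching lower bound. Section V treats single-source inputs and the worst case, and Section VI the smallest entry. Section VII compares the constants with the simulation in [3].

## II. Related work

We recall the facts needed later, with their short proofs, and describe the closest results.

### A. Sum-weight gossip

The matrix $\mathbf P(t)$ is a product of $t$ independent row stochastic matrices, and its law is invariant under relabeling of the nodes. For an input $\mathbf x$ with average $\bar x$, set
$$\mathbf z=\mathbf x-\bar x\mathbf 1,\qquad \mathbf z(t)^\top=\mathbf z^\top\mathbf P(t),\qquad \boldsymbol\omega(t)^\top=\mathbf 1^\top\mathbf P(t).$$
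The entries of $\mathbf z(t)$ sum to zero. The error of node $j$ is $z_j(t)/\omega_j(t)$, and the largest error is
$$\mathcal E_{\mathbf x}(t)=\max_j|z_j(t)|/\omega_j(t).$$

**Proposition 1** (see [1], [4]). *$\mathcal E_{\mathbf x}(t)$ is nonincreasing, and $\rho^{-t}\|\mathbf z(t)\|_2^2$ is a martingale, where $\rho=1-\frac1{2N}-\frac1{N(N-1)}$.*

*Proof.* A message replaces the estimate of $r$ by a convex combination of those of $r$ and $s$, and changes no other estimate. It adds $\zeta=z_rz_s-z_s^2/2$ to $\|\mathbf z\|_2^2$. Since $\mathbf z$ sums to zero, $\mathbb E\zeta=(\rho-1)\|\mathbf z\|_2^2$. ∎

Kempe, Dobra and Gehrke [1] used a second moment argument to show that $O(\log N)$ synchronous rounds give any fixed accuracy. Second moments also give a one-sided bound on the almost sure rate [4], [5]. The exact rate is a Lyapunov exponent [6], which is not explicit in general.

### B. Exchange processes

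Sharp $\ell^1$ thresholds are known for two-way averaging [7] and for symmetric mean-field exchange models [8]. Proposition 9 adapts the fragmentation argument of these papers.

The closest work is that of Jain and Mizgerd [9] on Kac's walk started from one coordinate. They locate its cutoff by the speed of a branching random walk, using an $\ell^p$ drift inequality of the same form as (2) below. The constant $1/\gamma$ in Corollary 2 is the analogue of theirs. Their lower bound follows a positive fragment while it remains above the equilibrium scale. Here we must also handle arbitrary signed inputs, cancellations far below that scale, and division by random weights.

The exponent $3$ plays a special role below. It is known as the tail exponent of the self-similar solution of the inelastic Maxwell model [10].

Finally, Ispolatov, Krapivsky and Redner [11] observed that the mean-field model in which an agent gives away half of its wealth has an exponential steady state. This yields bounds on the weights. From now on $L=\log N$.

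**Proposition 2.** *Let $\boldsymbol\xi$ have independent standard exponential entries and be independent of the messages. Then $\boldsymbol\xi^\top\mathbf P(t)$ has the law of $\boldsymbol\xi^\top$. For all $t$ and $\eta>0$,*
$$\mathbb E\,\omega_j(t)^2\le2,\qquad \Pr[\max_j\omega_j(t)>4L]\le 2/N,\qquad \Pr[\omega_j(t)<\eta]\le2\eta,$$
$$\Pr\big[\#\{j:\omega_j(t)<\eta\}>14\eta N\big]\le e^{-\eta N}.$$

*Proof.* Condition on the unordered pair $\{k,l\}$ that communicates. The ratio $U=\xi_k/(\xi_k+\xi_l)$ is uniform and independent of $\xi_k+\xi_l$. The message preserves this sum and replaces $U$ by $U/2$ or $(1+U)/2$ with equal probability. This proves the invariance.

Since $\boldsymbol\omega(t)^\top=\mathbb E[\boldsymbol\xi^\top\mathbf P(t)\mid\mathbf P(t)]$, Jensen's inequality gives $\mathbb EF(\boldsymbol\omega(t))\le\mathbb EF(\boldsymbol\xi)$ for convex $F\ge0$. Let $\psi(v)=(2-v/\eta)_+$, so that $\mathbb E\psi(\xi_1)\le2\eta$ and $\mathbb Ee^{\psi(\xi_1)}\le e^{13\eta}$. Take for $F$ the functions $v_j^2$, $e^{v_j/2}$, $\psi(v_j)$ and $\exp\sum_j\psi(v_j)$, and apply Markov's inequality. ∎

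## III. Generic upper bound on the error

Throughout, $C$ denotes a constant depending only on fixed parameters, never on $N$, $t$ or the input. We set
$$c(p)=1-2^{1-p}.$$

The smallest weight is eventually of order $1/N$, so dividing by it would lose a power of $N$. We avoid this loss by counting nodes. Let
$$n_t(y)=\#\{j:|z_j(t)|>y\},\qquad m_t(y)=\#\{j:|z_j(t)|>y\,\omega_j(t)\}.$$
Fix $0<\eta\le1/28$ and call a node *light* if its weight is below $\eta$. Let $\Omega_t$ be the event that at most $14\eta N$ nodes are light at each time $u<t$. Then $\Pr[\Omega_t^c]\le te^{-\eta N}$.

**Proposition 3.** *With $q=1-(1-28\eta)/N$,*
$$\mathbb E[m_t(y);\Omega_t]\le q^t n_0(y)+\frac2N\sum_{u<t}q^{t-1-u}\,\mathbb E\,n_u(\eta y/3).$$

*Proof.* Call a node *wrong* if its error exceeds $y$ in absolute value. Only the receiver can change status, and it is wrong before the message with probability $m_t(y)/N$.

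Suppose it is wrong afterwards. If $s$ or $r$ was not light, its new weight is at least $\eta/2$. Hence $\max(|z_s|,|z_r|)>\eta y/3$, which has probability at most $2n_t(\eta y/3)/N$. Otherwise both were light, and by convexity one of them was wrong. On $\Omega_{t+1}$ this has probability at most $28\eta\,m_t(y)/N$.

Thus, on $\Omega_{t+1}$, the conditional mean of $m_{t+1}(y)$ is at most $q\,m_t(y)+2n_t(\eta y/3)/N$. Iterating gives the claim. ∎

To bound $n_t$, we compare the protocol with a process in which fragments split but never merge. That process is described by the operator
$$\mathcal Tg(v)=\Big(1-\frac1N\Big)g(v)+\frac2N\,g(v/2),$$
which multiplies $|v|^p$ by $1-c(p)/N$.

**Proposition 4.** *Let $g\in C^2$ be even and nondecreasing on $\mathbb R_+$, with $g(0)=0$. If $\mathbf z$ sums to zero, then*
$$\mathbb E\sum_jg(z_j(1))\le\sum_j\mathcal Tg(z_j)+\mathbb E\,\Gamma_g(z_r,z_s/2),$$
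*where $\Gamma_g(v,w)=\int_0^w(w-h)\big(g''(v+h)-g''(h)\big)\,dh$.*

*Proof.* With $v=z_r$ and $w=z_s/2$, every vector $\mathbf z$ satisfies
$$\mathbb E\sum_jg(z_j(1))=\sum_j\mathcal Tg(z_j)+\mathbb E\big[g(v+w)-g(v)-g(w)\big].\tag{1}$$
By Taylor's formula, the last bracket equals $g'(v)w+\Gamma_g(v,w)$. If $\mathbf z$ sums to zero, then
$$\mathbb E[g'(z_r)z_s]=-\frac1{N(N-1)}\sum_jg'(z_j)z_j\le0. \qquad ∎$$

**Proposition 5.** *Fix $p\ge3$ and $\epsilon>0$. For $N\ge C$ and $\mathbf z$ summing to zero:*

(a) $\mathbb E\|\mathbf z(t)\|_p^p\le Ce^{-(c(p)-\epsilon)t/N}\|\mathbf z\|_p^p$;

(b) $\mathbb E\|\mathbf z(t)\|_2^3\le Ce^{-(3/4-\epsilon)t/N}\|\mathbf z\|_2^3$;

(c) $\mathbb E\|\mathbf z(t)\|_2^{5/2}\le Ce^{-5t/(8N)}\|\mathbf z\|_2^{5/2}$ *for* $t\le N^{5/4}$.

*Proof.* Take any $p>2$ and a small $\theta>0$. Write $X=\|\mathbf z\|_p^p$ and $W=\|\mathbf z\|_2^p$, with primes for the values after one message.

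Let $g(v)=|v|^p$. By homogeneity and continuity, $|g''(v+h)-g''(h)|\le\theta|h|^{p-2}+C|v|^{p-2}$. Therefore $|\Gamma_g(v,w)|\le\frac\theta2|w|^p+C|v|^{p-2}w^2$. Moreover,
$$\mathbb E|z_r|^{p-2}z_s^2\le2(X/N)^{1-2/p}\,\|\mathbf z\|_2^2/N .$$
Proposition 4 and Young's inequality give
$$\mathbb EX'\le\Big(1-\frac{c(p)-\theta}N\Big)X+C_1N^{-p/2}W.\tag{2}$$

Next, for $d\ge-1$,
$$(1+d)^{p/2}\le1+\tfrac p2d+\tfrac\theta2|d|+C|d|^{p/2},$$
and the term in $\theta$ can be omitted if $p\le4$. Apply this to $d=\zeta/\|\mathbf z\|_2^2$. Since $\mathbb Ed\le-1/(2N)$ and $|\zeta|\le z_r^2+z_s^2$, we obtain, enlarging $C_1$,
$$\mathbb EW'\le\Big(1-\frac{p/4-\theta\mathbf 1_{p>4}}N\Big)W+\frac{C_1}NX.\tag{3}$$

For (a), note that $c(p)\le p/4$ when $p\ge3$. For large $N$, the quantity $U=X+(C_1/\theta)N^{1-p/2}W$ thus satisfies $\mathbb EU'\le(1-(c(p)-2\theta)/N)U$. Hölder's inequality gives $X\le U\le CX$.

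For (b) and (c), take $U=W+(C_1/\theta)X$, so that $W\le U\le CW$. For $p\le4$,
$$\mathbb EU'\le\Big(1-\frac{\min(p/4,\;c(p)-2\theta)}N+CN^{-p/2}\Big)U .$$
The choice $p=3$ gives (b). The choice $p=5/2$, $\theta=1/100$ gives (c), because $c(5/2)>0.646$. ∎

We can now state the non-asymptotic bound.

**Theorem 1.** *Fix $p\ge2$ and $\epsilon>0$. There are $C,\eta>0$ such that, for $N\ge C$, every input, every $t$ and every $y>0$,*
$$\mathbb E[m_t(y);\Omega_t]\le Ce^{\epsilon t/N}\left[\frac{\|\mathbf z\|_p^p}{y^p}\,e^{-c(p)t/N}+\mathbf 1_{p<3}\,\frac{\|\mathbf z\|_2^3}{\sqrt N\,y^3}\,e^{-3t/(4N)}\right].\tag{4}$$
*In particular, $\Pr[\mathcal E_{\mathbf x}(t)>y]$ is at most the right side of (4) plus $te^{-\eta N}$.*

*Proof.* We first bound $\mathbb En_t(y)$ by the right side of (4). For $p\ge3$ this follows from Proposition 5(a).

For $p<3$, choose $g$ as in Proposition 4, equal to $0$ on $[0,y/2]$ and to $1$ on $[y,\infty)$, with $|g'''|\le Cy^{-3}$. The functions $g_k=\mathcal T^kg$ satisfy the hypotheses of Proposition 4, and
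$$g_k(v)\le(2|v|/y)^pe^{-c(p)k/N},\qquad |g_k'''|\le Cy^{-3}e^{-3k/(4N)}.$$
We also have $|\Gamma_{g_k}(v,w)|\le\|g_k'''\|_\infty|v|w^2$ and $\mathbb E|z_r|z_s^2\le2N^{-3/2}\|\mathbf z\|_2^3$. Applying Proposition 4 to $g_{t-1-u}$ at each time $u<t$ gives
$$\mathbb En_t(y)\le\sum_jg_t(z_j)+\frac C{y^3N^{3/2}}\sum_{u<t}e^{-3(t-1-u)/(4N)}\,\mathbb E\|\mathbf z(u)\|_2^3 .$$
By Proposition 5(b), the last sum is at most $CNe^{-(3/4-\epsilon)t/N}\|\mathbf z\|_2^3$, as required.

Now insert this bound in Proposition 3 with $28\eta\le\epsilon/2$. Since $c(p)<1$, each geometric sum is at most $CN$ times its last term. ∎

## IV. Generic lower bound on the error

A period has *duration* $\tau$ if it consists of $\tau NL+O(1)$ messages, and $t$ now denotes the end of the period considered. "W.h.p." means with probability tending to one as $N\to\infty$, uniformly in the input. We write $X\preceq Y$ if $X\le N^\epsilon Y$ w.h.p. for every fixed $\epsilon>0$, and $X\simeq Y$ if $X\preceq Y\preceq X$.

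Optimizing the first term of (4) leads to
$$\phi(a,\tau)=\inf_{p\ge2}\frac{a-\tau c(p)}p,\qquad 0\le a\le1 .$$
This function is concave, nondecreasing and Lipschitz in $a$.

The function $I(p)=c(p)-pc'(p)$ increases to $1$ and vanishes at $p_0=2.421\ldots$ The expression defining $\phi$ has derivative $(\tau I(p)-a)/p^2$ in $p$. Hence $\phi(a,\tau)=0$ for $a\ge\tau$. For $a<\tau$, the infimum is attained where $\tau I(p)=a$, and equals $-\tau c'(p)$. In particular,
$$\phi(0,\tau)=-\gamma\tau,\qquad\gamma=\max_{p\ge2}\frac{c(p)}p=c'(p_0)=0.2587\ldots$$

Let $\tau_3=1/I(3)=4/(3-3\log2)=4.345\ldots$ We will use the inequality
$$\phi(a,\tau)\ge\frac a2-\frac16-\frac\tau4\qquad\text{for }\tau\le\tau_3,\quad 0\le a\le\tau/\tau_3 .\tag{5}$$
It holds at $a=0$ because $\gamma<0.26$, and at $a=\tau/\tau_3$ because there $\phi=a/3-\tau/4$. Concavity gives the remaining values.

### A. Surviving fragments

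We first describe $\mathbf P$ over a short period, using the usual tilting argument for branching random walks [12]. In Propositions 6 and 7, fix $p\ge p_0$, $0<\theta\le1/(4p)$ and $0<\delta\le1/13$.

**Proposition 6.** *For all $t$, $i$ and $q\ge2$,*
$$\mathbb E\sum_jP_{ij}(t)^q\le\Big(1-\frac{c(q)}N\Big)^t+\frac{2q^2}N,\qquad\mathbb E\,\#\{j:P_{ij}(t)>0\}\le e^{t/N}.\tag{6}$$
*After duration $\delta$, w.h.p. at least $N^{1-\delta(I(p)+2p\theta)}$ entries of $\mathbf P(t)$ are at least $\lambda=N^{-\delta(c'(p)+\theta)}$.*

*Proof.* If $v,w\ge0$ and $v+w\le1$, then $(v+w)^q-v^q-w^q\le q^2vw$. For a row of $\mathbf P$, the last term of (1) is therefore at most $q^2/N^2$. Iterating, with $c(q)\ge1/2$, gives the first bound. The second holds because the support of a row can grow only when the sender belongs to it.

Let $Z_q(u)=\sum_{ij}P_{ij}(u)^q$. By superadditivity of $v^p$,
$$Z_p(u+1)\ge Z_p(u)-c(p)Y_u,\qquad Y_u=\sum_iP_{is}(u)^p,$$
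where $s$ is the next sender. The conditional mean of $Y_u$ is $Z_p(u)/N$, and $\mathbb EY_u^2\le\mathbb E\,\omega_s(u)^2\le2$. So $Z_p(t)$ is at least $N(1-c(p)/N)^t$ minus a sum of martingale differences of total variance at most $2t$. Hence $Z_p(t)\ge\frac12N^{1-\delta c(p)}$ w.h.p.

Put $\Lambda=N^{-\delta(c'(p)-\theta)}$. Entries outside $[\lambda,\Lambda]$ contribute at most $\lambda^hZ_{p-h}(t)+\Lambda^{-h}Z_{p+h}(t)$ to $Z_p(t)$. For small fixed $h>0$, this has expectation $o(N^{1-\delta c(p)})$, by (6) and $c(p\pm h)=c(p)\pm hc'(p)+O(h^2)$. Thus w.h.p. the number of entries in $[\lambda,\Lambda]$ is at least
$$\tfrac14N^{1-\delta c(p)}\Lambda^{-p}=\tfrac14N^{1-\delta(I(p)+p\theta)}. \qquad ∎$$

A large fragment may be cancelled by fragments of the opposite sign. We handle this by a dichotomy: either few nodes can cancel it, or there are so many that some of them survive untouched.

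Until the end of this subsection, the entries $z_i$ may lie in any normed space and need not sum to zero, and $z_j(t)=\sum_iz_iP_{ij}(t)$. We say that $\mathbf z$ has *type* $(a,y)$ if at least $N^a$ of its entries have norm at least $y$.

**Proposition 7.** *Consider a period of duration $\delta$.*

(a) *If $\mathbf z$ has type $(a,y)$ with $4\delta\le a\le1-9\delta$, then w.h.p. $\mathbf z(t)$ has type $\big(a-\delta(I(p)+3p\theta),\ yN^{-\delta(c'(p)+2\theta)}\big)$.*

(b) *If $\mathbf z$ has type $(0,y)$, then w.h.p. $\mathbf z(t)$ has type $(\delta/3,\ yN^{-3\delta})$.*

*Proof.* Let $y'$ be the level in the conclusion, and $S=\{i:|z_i|\ge y'\}$.

Suppose first that $|S|\ge N^{1-6\delta}$. A node takes part in no message with probability $(1-2/N)^t\sim N^{-2\delta}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. at least $N^{1-9\delta}$ nodes of $S$ keep their values. This proves both claims in this case.

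Now suppose that $|S|<N^{1-6\delta}$. For (a), let $S_0=\{i:|z_i|\ge y\}$ and take $\lambda$ from Proposition 6. For (b), let $S_0$ consist of one such node and take $\lambda=N^{-2\delta}$.

Call $(i,j)$ *large* if $i\in S_0$ and $P_{ij}\ge\lambda$. Call it *clean* if, in addition, $P_{kj}=0$ for all $k\in S\setminus\{i\}$. W.h.p. all column sums of $\mathbf P$ are at most $4L$, and by (6) it has at most $N^{1+2\delta}$ nonzero entries. Clean pairs have distinct columns, and each of these columns then satisfies
$$|z_j(t)|\ge y\lambda-4Ly'\ge y'.$$

It remains to count clean pairs. By invariance under relabeling, we may condition on $\mathbf P$ and place $S_0\subset S$ uniformly at random. There are at most $(4L/\lambda)N^{1+2\delta}$ triples $(i,j,k)$ with $k\ne i$, $P_{ij}\ge\lambda$ and $P_{kj}>0$. Each has $i\in S_0$ and $k\in S$ with probability at most $|S_0||S|/N^2$. The mean number of large pairs that are not clean is therefore at most
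$$4L\,|S_0|\,N^{-4\delta}/\lambda .\tag{7}$$

For (a), let $\mu$ be the average number of entries at least $\lambda$ in a row. Proposition 6 gives $\mu\ge N^{-\delta(I(p)+2p\theta)}\ge N^{-2\delta}$ w.h.p. No row has more than $1/\lambda\le N^\delta$ such entries. The number of large pairs thus has mean $|S_0|\mu\ge N^{2\delta}$ and variance at most $N^\delta|S_0|\mu$. As (7) is $o(|S_0|\mu)$, w.h.p. there are at least $|S_0|\mu/2$ clean pairs, which suffices.

For (b), the quantity (7) tends to zero, so w.h.p. all large pairs are clean. By (6), w.h.p. the entries below $\lambda$ in the chosen row have total mass $o(1)$, and the squared entries of that row sum to at most $N^{-\delta/3}/4$. By the Cauchy–Schwarz inequality, there are at least $N^{\delta/3}$ large pairs. ∎

Let $z_1^*\ge\dots\ge z_N^*$ be the ordered norms of the entries of $\mathbf z$, and define
$$H(\mathbf z,\tau)=\max_{1\le m\le N}z_m^*\,N^{\phi(\log m/L,\ \tau)}.$$

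**Theorem 2.** *Consider a period of duration $\tau>0$.*

(a) *Let $p\ge p_0$, $\tau I(p)<a\le1$ and $\epsilon>0$. If $\mathbf z$ has type $(a,y)$, then w.h.p. $\mathbf z(t)$ has type $(a-\tau I(p)-\epsilon,\ yN^{-\tau c'(p)-\epsilon})$.*

(b) *$\max_j|z_j(t)|\succeq H(\mathbf z,\tau)$.*

*Proof.* (a) Decreasing $a$ slightly, we may assume $a<1$. Choose $\theta$ with $3p\theta\tau<\min(\epsilon/2,\ a-\tau I(p))$. Apply Proposition 7(a) to $n$ consecutive periods of duration $\delta=\tau/n$. For $n$ fixed and large, all the intermediate exponents lie in $[4\delta,1-9\delta]$.

(b) Round $\log m/L$ down to a fine finite grid. It then suffices to show, for fixed $a$, that type $(a,y)$ implies $\max_j|z_j(t)|\succeq yN^{\phi(a,\tau)}$. For $a>0$, use (a) with $p$ increasing to the solution of $\tau I(p)=a$, or to infinity if there is none. For $a=0$, use Proposition 7(b) with a small $\delta$, and then (a) with $p=p_0$. ∎

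### B. Regenerated errors

We return to real vectors summing to zero. Merging fragments create new large entries, and this eventually dominates the error. To prove it, we show that the Euclidean norm is rarely much smaller than its mean. The argument is the classical passage from a reverse Hölder inequality to a lower tail bound (see [13]).

**Proposition 8.** *There are $C,\kappa>0$ such that, for $N\ge C$, $\mathbf z\neq0$, $t\le N^{5/4}$ and $v>0$,*
$$\Pr\big[\|\mathbf z(t)\|_2^2<v\,e^{-t/(2N)}\|\mathbf z\|_2^2\big]\le Cv^\kappa.\tag{8}$$
*After duration $\tau\ge\tau_3$,*
$$\|\mathbf z(t)\|_\infty\succeq G(\mathbf z,\tau):=\|\mathbf z\|_2\,N^{-1/6-\tau/4}.\tag{9}$$

*Proof.* Let $M_u=\rho^{-u}\|\mathbf z(u)\|_2^2/\|\mathbf z\|_2^2$. For $t\le N^{5/4}$, $\rho^t$ is within a constant factor of $e^{-t/(2N)}$. Proposition 5(c) therefore gives $\mathbb EM_t^{5/4}\le C$.

Let $\sigma$ be the first time at which $M_u<1/2$. Optional stopping and Hölder's inequality give
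$$1\le\tfrac12+\mathbb E[M_t;\sigma>t]\le\tfrac12+C\Pr[\sigma>t]^{1/5}.$$
So $\Pr[\sigma\le t]\le1-\kappa_0$ for an absolute $\kappa_0>0$.

A message is inverted by $z_s=2z_s'$ and $z_r=z_r'-z_s'$, so it divides the squared norm by at most $6$. Hence $M_\sigma\ge1/12$. Restarting at $\sigma$ and using induction, we get $\Pr[M_t<12^{-k}]\le(1-\kappa_0)^k$. This proves (8).

Let $\tilde{\mathbf z}$ be the vector after duration $\tau-\tau_3$. By (8), $\|\tilde{\mathbf z}\|_2\succeq\|\mathbf z\|_2N^{-(\tau-\tau_3)/4}$. Since $\sum_m1/m\le1+L$, some $m$ satisfies $m(\tilde z_m^*)^2\ge\|\tilde{\mathbf z}\|_2^2/(1+L)$. By (5),
$$H(\tilde{\mathbf z},\tau_3)\ge(1+L)^{-1/2}\,\|\tilde{\mathbf z}\|_2\,N^{-1/6-\tau_3/4}.$$
Theorem 2(b), applied to the remaining period, gives (9). ∎

The two mechanisms together account for the whole error.

**Theorem 3.** *For every input, after duration $\tau>0$,*
$$\mathcal E_{\mathbf x}(t)\simeq\begin{cases}H(\mathbf z,\tau)&\text{if }\tau<\tau_3,\\ \max\{H(\mathbf z,\tau),\,G(\mathbf z,\tau)\}&\text{if }\tau\ge\tau_3.\end{cases}$$

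*Proof.* Call the right side $Y$. The lower bound follows from Theorem 2(b) and (9), since all weights are at most $4L$ w.h.p.

For the upper bound, split $\mathbf z$ into $O(L)$ pieces, each keeping the entries of ranks in $[m,2m)$, where $m$ is a power of two. Errors are linear in the input. It therefore suffices to show, for small fixed $\epsilon>0$, that each piece produces an error above $y=N^{2\epsilon}Y$ with probability $O(N^{-\epsilon})$.

Let $a=\log m/L$. After centering, the piece has $\ell^p$ norm at most $2z_m^*N^{a/p}$. Choose $p$, from a finite set depending only on $\tau$ and $\epsilon$, such that
$$\frac{a-\tau c(p)}p\le\phi(a,\tau)+\epsilon .$$
We can take $p\ge3$ whenever $a\ge\tau/\tau_3$.

The first term in the bracket of (4) is then $O(N^{-2\epsilon})$. The second, when present, is at most $C(z_m^*N^{a/2-1/6-\tau/4}/y)^3$. Its numerator $z_m^*N^{a/2-1/6-\tau/4}$ is always at most $G$, and by (5) it is at most $H$ if $\tau<\tau_3$. This term is thus $O(N^{-6\epsilon})$. Theorem 1, with $\epsilon/\tau$ in place of $\epsilon$, completes the proof. ∎

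For example, a balanced input of $\pm1$ values has largest error $N^{1/3-\tau/4+o(1)}$ for $\tau\ge\tau_3$.

The estimate (8) also shows that the second moment bound of [4], [5] on the almost sure rate is asymptotically exact on this graph.

**Corollary 1.** *For $N\ge C$ and every nonconstant input, almost surely,*
$$-\frac1{4N}-\frac C{N^{5/4}}\le\liminf_{t\to\infty}\frac{\log\mathcal E_{\mathbf x}(t)}t\le\limsup_{t\to\infty}\frac{\log\mathcal E_{\mathbf x}(t)}t\le-\frac1{4N}.$$

*Proof.* By Propositions 1 and 2 and the Borel–Cantelli lemma, eventually $\|\mathbf z(t)\|_2^2\le t^2\rho^t\|\mathbf z\|_2^2$ and $\min_j\omega_j(t)\ge t^{-2}$. This gives the upper bound.

Over blocks of $T=\lfloor N^{5/4}\rfloor$ messages, the increments of $\log\|\mathbf z(t)\|_2^2$ are bounded. By (8), their conditional means are at least $-T/(2N)-C$. The strong law for martingales and the inequality $\mathcal E_{\mathbf x}(t)\ge N^{-3/2}\|\mathbf z(t)\|_2$ give the lower bound. ∎

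## V. Special case of single-source inputs

The input simulated in [3] is $N\mathbf e_1$, where $\mathbf e_i$ is the $i$-th basis vector. For this input, $z_1^*=N-1$ and $z_m^*=1$ for $m>1$. Since $\phi(1,\tau)\le1/p_0-\gamma\tau$, Theorem 3 takes the following form.

**Corollary 2.** *After duration $\tau>0$,*
$$\mathcal E_{N\mathbf e_1}(t)\simeq N^{\max(1-\gamma\tau,\ 5/6-\tau/4)} .$$
*The exponent changes sign at $\tau=1/\gamma=3.864\ldots$*

A guarantee for all inputs at once takes longer. Define
$$R_{ij}=\frac{NP_{ij}(t)}{\omega_j(t)},\qquad\Delta_j=\max_i|R_{ij}-1|,\qquad\Delta(t)=\max_j\Delta_j .$$
Then $\Delta(t)=\max_i\mathcal E_{N\mathbf e_i}(t)$. By linearity, it is the largest relative error $\mathcal E_{\mathbf x}(t)/\bar x$ over all nonzero $\mathbf x\ge0$. Each column of $\mathbf R$ has average one, so
$$\Delta_j\le b_j\le\frac{2\Delta_j}{\min_iR_{ij}}.\tag{10}$$

**Theorem 4.** *After duration $\tau\ge1$, we have $\Delta(t)\simeq N^{\beta(\tau)}$, where*
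$$\beta(\tau)=\max\Big\{1+\phi(1,\tau),\ \frac76-\frac\tau4\Big\}.$$
*Both $\Delta(t)$ and $B(t)$ tend in probability to infinity if $\tau<\tau^*$, and to zero if $\tau>\tau^*$.*

*Proof.* Each vector $N\mathbf e_i-\mathbf 1$ has $\ell^p$ norm at most $N$ for $p\ge2$. Theorem 1 and a union bound over $i$ give
$$\Pr[\Delta(t)>y]\le CN^{\epsilon\tau}\big[N^{1+p-\tau c(p)}y^{-p}+N^{7/2-3\tau/4}y^{-3}\big]+o(1).$$
Optimizing in $p$ proves the upper bound.

For the lower bound, give node $i$ the vector-valued entry $z_i=N\mathbf e_i-\mathbf 1$, with the maximum norm. All $N$ entries have norm $N-1$, and $|z_j(t)|=\omega_j(t)\Delta_j$. Theorem 2(b) yields
$$\max_{ij}|NP_{ij}(t)-\omega_j(t)|\succeq N^{1+\phi(1,\tau)}.\tag{11}$$
As the weights are at most $4L$ w.h.p., this gives the first term of $\beta$.

Suppose $\tau\ge2\tau_3$. By (11), after duration $\tau_3$ some input $N\mathbf e_i$ has a centered vector of Euclidean norm $\succeq N^{4/3-\tau_3/4}$. Condition on this first period, and apply (9) to that vector for the remaining duration. We obtain $\Delta(t)\succeq N^{7/6-\tau/4}$.

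For $1\le\tau\le2\tau_3$, the first term of $\beta$ is the larger. Indeed, this amounts to
$$\frac1p+\tau\Big(\frac14-\frac{c(p)}p\Big)\ge\frac16\qquad\text{for all }p\ge2 .$$
For $p\le3$, the left side is at least $1/3-\tau/100$. For $p\ge3$, it is nondecreasing in $\tau$ and at least $1/4$ at $\tau=1$.

Finally, $1+\phi(1,\tau)$ changes sign at $\tau^*$, and $\tau^*>14/3$. This gives the threshold for $\Delta$, the case $\tau<1$ following by monotonicity. The threshold for $B$ follows from (10) and $\min_iR_{ij}\ge1-\Delta(t)$. ∎

## VI. Case of the smallest entry

We now show that the small entries of $\mathbf P(t)$ recover well before $\tau^*$. The first step concerns a single row.

**Proposition 9.** *Consider a period of duration $\sigma$. If $\sigma<1/\log2$, then $\mathbb E\sum_j\min(P_{1j},1/N)\to0$. If $\sigma>1/\log2$, then $\mathbb E\sum_j|P_{1j}-\omega_j/N|\to0$.*

*Proof.* Record the mass of node $1$ as a collection of fragments. A message splits each fragment at the sender into two halves, one of which moves. The expected sum of $g$ over the fragment masses is
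$$\mathcal T^tg(1)=\mathbb E[2^Jg(2^{-J})],\qquad J\sim\mathrm{Bin}(t,1/N).$$
By subadditivity, the first quantity is at most $\mathbb E\min(1,2^J/N)$. This tends to zero if $\sigma<1/\log2$.

For the second claim, stop at a duration $\sigma'\in(1/\log2,\sigma)$. Let $\mathbf v$ be the vector formed by the fragments of mass at most $1/N$, so that $\mathbb E\|\mathbf v\|_1\to1$. By (6) with $q=2$, products of distinct fragments at a common node contribute at most $8/N$ to $\mathbb E\sum_jP_{1j}^2$. Hence $\mathbb E\|\mathbf v\|_2^2\le9/N$.

The vector $\mathbf v-\|\mathbf v\|_1\boldsymbol\omega/N$ sums to zero and has mean squared norm at most $11/N$. By Proposition 1, its expected $\ell^1$ norm at the end of the period is $O(N^{-(\sigma-\sigma')/4})$. At duration $\sigma'$, it differs from $(P_{1j}-\omega_j/N)_j$ by at most $2(1-\|\mathbf v\|_1)$ in $\ell^1$. Later messages cannot increase this distance. ∎

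The worst source and the worst destination each add one unit of duration.

**Theorem 5.** *After duration $\tau$, in probability,*
$$\min_{ij}R_{ij}\longrightarrow\begin{cases}0&\text{if }\tau<2+1/\log2,\\1&\text{if }\tau>2+1/\log2.\end{cases}$$
*In the second case, $N^2\min_{ij}P_{ij}(t)$ converges in law to a standard exponential variable.*

*Proof.* Write $\mathbf P(t)=\mathbf A\mathbf M\mathbf D$, with independent factors of durations $\alpha,\sigma,\alpha$. Let $\mathbf w^\top=\mathbf 1^\top\mathbf A\mathbf M$.

*Before the threshold.* Take $\alpha<1$ and $\sigma<1/\log2$. By the coupon collector theorem, w.h.p. some node $i$ sends nothing in the first period and some node $j$ receives nothing in the last. Choose each uniformly among such nodes. Then $R_{ij}=NM_{ij}/w_j$. The node $j$ is uniform and independent of the first two periods, and $i$ is independent of $\mathbf M$. Proposition 9 gives $\mathbb E\min(NM_{ij},1)\to0$, and Proposition 2 gives $\Pr[w_j<\eta]\le2\eta$. Thus $R_{ij}\to0$.

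*After the threshold.* Take $\alpha>1$ and $\sigma>1/\log2$, and set $\hat D_{lj}=D_{lj}/\sum_kD_{kj}$. Since $\beta(\alpha)<1$, Theorem 4 and Proposition 2 provide $\nu>0$ such that w.h.p. all entries of $\mathbf A$ and $\hat{\mathbf D}$ are at most $N^{-\nu}$.

A uniformly permuted vector is negatively associated [14], so Hoeffding's inequality applies to its nonnegative linear combinations. Let $\mathbf a$ be a probability vector with entries at most $N^{-\nu}$, let $\mathbf d\in[0,4L]^N$ have average $\bar d$, and let $\pi$ be a uniform permutation. Then
$$\Pr\Big[\Big|\sum_ka_kd_{\pi(k)}-\bar d\Big|>\frac1L\Big]\le2\exp\Big(-\frac{N^\nu}{8L^4}\Big).\tag{12}$$

Let $d_k$ be the $\ell^1$ distance from row $k$ of $\mathbf M$ to the average row of $\mathbf M$. The vector $\mathbf d$ is exchangeable and independent of $\mathbf A$, and $\bar d\to0$ by Proposition 9. Applying (12) to each row of $\mathbf A$ gives $\max_i\sum_kA_{ik}d_k\to0$. All rows of $\mathbf A\mathbf M$ are therefore within $o(1)$, in $\ell^1$, of one vector, and hence of their own average $\mathbf w/N$.

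It follows that the numbers $f_{il}=(w_l-N(\mathbf A\mathbf M)_{il})_+$ have average $o(1)$ over $l$, uniformly in $i$. W.h.p. they satisfy $f_{il}\le w_l\le4L$, and $\mathbf w$ has average one. Relabel the last period by a uniform permutation, and apply (12) to the columns of $\hat{\mathbf D}$. Uniformly in $i$ and $j$,
$$1-R_{ij}\le\frac{\sum_lf_{il}\hat D_{lj}}{\sum_lw_l\hat D_{lj}}=\frac{o(1)}{1+o(1)} .$$
Since $\min_iR_{ij}\le1$ for every $j$, this proves the second case. It also shows that $N\min_{ij}P_{ij}(t)=(1+o(1))\min_j\omega_j(t)$.

*Limit law.* Use the vector $\boldsymbol\xi$ of Proposition 2 as the input. Its entries are at most $2L$ w.h.p., and $\phi(1,2)<0$. Theorem 3 at duration $2$ and monotonicity give $\mathcal E_{\boldsymbol\xi}(t)\to0$. As $\bar\xi\to1$,
$$\min_j\omega_j(t)=(1+o(1))\min_j(\boldsymbol\xi^\top\mathbf P(t))_j .$$
By Proposition 2, $N$ times the last minimum is exactly standard exponential. ∎

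With the denominator under control, we obtain the size of the bound of [3] in both norms.

**Corollary 3.** *After duration $\tau>2+1/\log2$, we have $B(t)\simeq N^{\beta(\tau)}$. If also $\tau\le16$, then $B_2(t)\simeq N^{3/2-\gamma\tau}$. The latter exponent changes sign at $3/(2\gamma)=5.796\ldots$*

*Proof.* By (10) and Theorem 5, we may replace $b_j$ by $\Delta_j$. The first claim is then Theorem 4.

Let $Y=N^{1-\gamma\tau}$. Apply Theorem 2(a) with $a=1$ and $p=p_0$ to the vector-valued input used for (11). It gives $\sum_j\Delta_j^2\succeq NY^2$.

For $\tau\le16$ we have $Y\ge N^{5/6-\tau/4}$. Summing (4) with $p=p_0$ over the $N$ single-source inputs gives, for $y\ge Y$,
$$\mathbb E[\#\{j:\Delta_j>y\};\Omega_t]\le CN^{1+\epsilon\tau}(Y/y)^{p_0}.$$
Since $p_0>2$, integration against $2y\,dy$ yields $\sum_j\Delta_j^2\preceq NY^2$. ∎

## VII. Comparison with simulation

The table lists the thresholds and the corresponding number of messages per node at $N=100$, the size used in [3].

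| Event | $\tau$ | $\tau\log100$ |
|---|---|---|
| One source reaches every node [3] | $2$ | $9.2$ |
| $\min_{ij}R_{ij}$ approaches one | $3.443$ | $15.9$ |
| The largest error for one source vanishes | $3.864$ | $17.8$ |
| $\Delta(t)$ and $B(t)$ vanish | $5.327$ | $24.5$ |
| $B_2(t)$ vanishes | $5.796$ | $26.7$ |

The bound in [3] is reported to become usable at about $25$ messages per node, in line with the last two rows. The agreement is only indicative, because our results do not determine the lower order terms. We have not run new simulations.

## VIII. Conclusion

We have determined the largest error of asynchronous sum-weight gossip on the fully connected graph, up to a factor $N^{o(1)}$, for every input and at every time of order $N\log N$. It is set by the largest surviving fragments of the input, and later by new errors that merging fragments create.

A relative error guarantee valid for all nodes and all nonnegative inputs requires $(\tau^*+o(1))N\log N$ messages, about $2.66$ times the diffusion time. Between durations $2+1/\log2$ and $\tau^*$, every node already gives every source almost its full share. The remaining error comes from nodes that give one source far too much.

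## References

[1] D. Kempe, A. Dobra and J. Gehrke, "Gossip-based computation of aggregate information," *Proc. FOCS*, 2003.

[2] F. Bénézit, V. Blondel, P. Thiran, J. Tsitsiklis and M. Vetterli, "Weighted gossip: Distributed averaging using non-doubly stochastic matrices," *Proc. ISIT*, 2010.

[3] D. Picard, J. Fellus and S. Garnier, "Non asymptotic bounds in asynchronous sum-weight gossip protocols," arXiv:2111.10248.

[4] F. Iutzeler, P. Ciblat and W. Hachem, "Analysis of sum-weight-like algorithms for averaging in wireless sensor networks," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[5] B. Gerencsér, "Computable convergence rate bound for ratio consensus algorithms," arXiv:2104.04802.

[6] B. Gerencsér and L. Gerencsér, "Tight bounds on the convergence rate of generalized ratio consensus algorithms," *IEEE Trans. Automat. Control*, vol. 67, 2022.

[7] S. Chatterjee, P. Diaconis, A. Sly and L. Zhang, "A phase transition for repeated averages," arXiv:1911.02756.

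[8] P. Caputo, M. Quattropani and F. Sau, "A universal cutoff phenomenon for mean-field exchange models," arXiv:2506.12816.

[9] V. Jain and C. Mizgerd, "Total variation cutoff for Kac's walk on the sphere," arXiv:2607.13401.

[10] A. Baldassarri, U. Marini Bettolo Marconi and A. Puglisi, "Influence of correlations on the velocity statistics of scalar granular gases," *Europhys. Lett.*, vol. 58, 2002.

[11] S. Ispolatov, P. L. Krapivsky and S. Redner, "Wealth distributions in asset exchange models," *Eur. Phys. J. B*, vol. 2, 1998.

[12] J. D. Biggins, "Chernoff's theorem in the branching random walk," *J. Appl. Probab.*, vol. 14, 1977.

[13] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Springer, 1994.

[14] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
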